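Claude

*Autonomous unpublished manuscript*

**UDC** 519.85

# Accelerated methods for monotone games: the complexity of each player is determined by its neighbours

**Abstract.** Sliding methods solve a structured saddle-point problem with a separate budget for each oracle. We determine such budgets for smooth strongly monotone games with any number of players, nonlinear interactions and an arbitrary symmetric matrix of condition numbers $\kappa_{ij}$. Player $i$ needs about
$$\sqrt{\kappa_{ii}}+\max_{j\ne i}\Big(\kappa_{ij}+\sqrt{\kappa_{ii}\min\{\kappa_{ij},\kappa_{jj}\}}\Big)$$
evaluations of its gradient per digit of accuracy. One deterministic method attains these counts for all players at once, together with the accelerated count for every composite term. It loses a subpolynomial factor and the cube of the degree of the interaction graph. No deterministic method with a dimension-independent budget can improve the order of even one count. Thus there is no polynomial trade-off between players, and the complexity of a player in a network of bounded degree is that of its hardest two-player subgame.

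**Keywords:** monotone game, saddle-point problem, accelerated method, sliding, inexact oracle, lower bounds.

## 1. Introduction

Nesterov's acceleration [2] lowers the cost of minimizing a function with condition number $\kappa$ from order $\kappa$ to order $\sqrt\kappa$ gradients per digit. When a problem is assembled from several parts, one can ask that each part be evaluated only as often as its own conditioning requires. For a sum of convex functions, accelerated gradient sliding [3] achieves this.

Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev [1] pursued the same goal for
$$\min_x\max_y\ \{r(x)+F(x,y)-h(y)\}\tag{1}$$
with a non-bilinear coupling $F$. They eliminate $y$, regard an approximate maximizer as an inexact oracle [4] for a convex function of $x$, and apply sliding. This gives separate counts for the four gradients. They leave open whether the counts are optimal jointly, rather than for just one group of variables.

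We study joint optimality in the wider class of monotone games [5]. Here each block of variables belongs to a player with its own cost, and the blocks interact through an arbitrary graph. The class contains (1) and its multiblock versions.

Two obstacles appear. Eliminating the other players no longer leaves a function to minimize. Moreover, acceleration of one player requires its neighbours to react to an extrapolation of its influence. A neighbour's oracle returns only the combined nonlinear influence of all its partners, and some of those partners provably cannot be fully accelerated.

We overcome both obstacles using monotonicity. If the neighbours of a player have small curvature in their own variables, the player's influence on them is almost independent of the rest of the game. It can therefore be detached as a separate monotone term. This term satisfies an inexact convexity inequality, which allows it to be accelerated by itself. The construction is repeated on a sequence of scales, and each player is detached at its own scale.

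Several ingredients come from earlier work:

- Nested regularized problems are used in Catalyst [6] and in the recursive sliding of [7]. A recursion with subpolynomial loss appears in [8] for quadratic saddle problems.
- Averaging one variable while extrapolating the gradient of the other is a device of accelerated primal-dual methods; see [9, 10].
- Lemma 1(a) adapts the classical log-Lipschitz estimate for vector fields of bounded strain [11].
- The lower bound uses resisting oracles and zero-chains [12, 13]. As in [10], distant coordinates of the chain interact. Their interaction is nonlinear, whereas ours is linear and one-directional.

Section 2 states the problem and the baseline estimate. Section 3 reviews known bounds and gives the results i)–iii). Section 4 describes the method and derives the results from five lemmas, which are proved in the appendix.

## 2. Problem statement

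There are $p\ge2$ players. Player $i$ chooses $z_i$ in a nonempty closed convex subset $Q_i$ of a Euclidean space and minimizes
$$r_i(z_i)+F_i(z),\qquad z=(z_1,\dots,z_p)\in Q=Q_1\times\dots\times Q_p.$$
The composite $r_i$ is $\mu_i$-strongly convex, $\mu_i>0$, and has an $L_i$-Lipschitz gradient. Put $G_i=\nabla_{z_i}F_i$ and $G=(G_1,\dots,G_p)$. For any operator $A$ write
$$m_A(z,z')=\langle A(z)-A(z'),z-z'\rangle.$$
We assume that, on the whole space,
$$m_G(z,z')\ge0,\qquad \|G_i(z)-G_i(z')\|\le\sum_jL_{ij}\|z_j-z_j'\|,\qquad L_{ij}=L_{ji}\ge0.\tag{2}$$
The functions $F_i$ need not be sums of pairwise terms. A game whose operator is strongly monotone with block moduli $\mu_i$ takes this form after $\frac{\mu_i}2\|z_i\|^2$ is split off each cost. Problem (1) corresponds to $F_1=F$, $F_2=-F$, $r_1=r$, $r_2=h$.

The unique Nash equilibrium $z^*$ solves the variational inequality
$$0\in(\nabla r_i(z_i))_{i=1}^p+G(z)+\mathrm N_Q(z),\tag{3}$$
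where $\mathrm N_Q$ is the normal cone. Let $\|z\|_\mu^2=\sum_i\mu_i\|z_i\|^2$. A method is given the constants, a point $z^0\in Q$ and a number $R\ge\|z^0-z^*\|_\mu$. It must return an *$\varepsilon$-solution*, meaning a point $z$ with $\|z-z^*\|_\mu\le\varepsilon R$, where $0<\varepsilon\le1/2$.

Calls to the $2p$ oracles $G_i$ and $\nabla r_i$ are counted separately. Projections onto $Q_i$ and onto its intersections with balls are not counted. Define
$$\kappa_i=\frac{L_i}{\mu_i},\qquad \kappa_{ij}=\frac{L_{ij}}{\sqrt{\mu_i\mu_j}},\qquad K=\max\{16,\ p,\ \max_i\kappa_i,\ \max_{i,j}\kappa_{ij}\}.$$
The neighbourhood of player $i$ is $V(i)=\{i\}\cup\{j:L_{ij}>0\}$. Put $d=\max_i|V(i)|$.

The standard method for (3) is Mirror-Prox [14] with restarts. It calls every oracle
$$O\Big(\big(\max_j\kappa_j+d\max_{j,l}\kappa_{jl}\big)\ln\frac1\varepsilon\Big)\tag{4}$$
times. This estimate has no acceleration, and each player pays for the worst constant in the whole network.

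## 3. Main results

The closest known results are as follows. Logarithmic factors are omitted, and the indices $1,2$ refer to $x,y$ in (1).

1) The method of [1] uses $\sqrt{\kappa_1}$ calls to $\nabla r$ and $1+\sqrt{\kappa_{11}}+\kappa_{12}$ calls to $\nabla_xF$. The count for $\nabla_yF$ is $1+\sqrt{\kappa_{22}}$ times the latter.

2) For bilinear $F$, the separate counts $\sqrt{\kappa_1}$, $\sqrt{\kappa_2}$ and $\kappa_{12}$ are optimal [7, 15].

3) Suppose $F$ is general and one call returns both of its partial gradients. Following [8, 16, 17], Podlipnova et al. [10] proved that the optimal number of such calls is
$$1+\sqrt{\max\{\kappa_{11},\kappa_{22}\}}+\kappa_{12}+\sqrt{\kappa_{12}}\,(\kappa_{11}\kappa_{22})^{1/4}.\tag{5}$$
Nguyen et al. [18] count each partial gradient of a multiblock saddle problem separately. Their matching lower bounds concern bilinear couplings on disjoint pairs of blocks.

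4) For general-sum games, decoupled methods [19, 20] reduce the number of communication rounds. The gradient count is improved in [21] for two-player games that are close to zero-sum.

To state our results, put
$$s_i=\max\Big\{1,\ \max_{j\ne i}\min\{\kappa_{ij},\kappa_{jj}\}\Big\},\qquad N_i=\max\Big\{1,\ \max_{j\ne i}\kappa_{ij},\ \sqrt{\kappa_{ii}s_i}\Big\}.\tag{6}$$

**i) All the counts $N_i$ are attained together.**

**Theorem 1.** *There is a deterministic method that finds an $\varepsilon$-solution using, for every $i$ simultaneously, at most*
$$d^3\,\Psi\,N_i\Big\lceil\log_2\frac1\varepsilon\Big\rceil\ \text{ calls to }G_i\qquad\text{and}\qquad \Psi\sqrt{\kappa_i}\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil\ \text{ calls to }\nabla r_i.$$
*Here $\Psi=\exp\big(C\sqrt{\ln K\,\ln\ln K}\big)=K^{o(1)}$ and $C$ is an absolute constant.*

**ii) None of them can be lowered at the expense of the others.**

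**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix any constants $\mu_j,L_j,L_{jl}$ as in Section 2, a player $i$ with $N_i\ge C_0$, an accuracy $\varepsilon$ and an integer $T$. Let every $Q_j$ be a whole space of sufficiently large dimension. If a deterministic method always finds an $\varepsilon$-solution with at most $T$ calls in total, then on some game with quadratic costs it calls $G_i$ at least $c_0N_i\ln(1/\varepsilon)$ times. The same holds for $\nabla r_i$ with $\sqrt{\kappa_i}$ in place of $N_i$.*

The lower bound does not depend on $T$, so the other oracles may have arbitrarily large budgets.

**iii) The complexity is local.** The number $N_i$ is the maximum over $j$ of its values for the two-player classes $\{i,j\}$. Up to the factor $d^3\Psi$, neither interactions among the neighbours of $i$ nor more distant players affect its cost. Formula (6) also tells when player $i$ can attain the bilinear estimate $1+\sqrt{\kappa_{ii}}+\max_{j\ne i}\kappa_{ij}$: exactly when $\sqrt{\kappa_{ii}s_i}$ does not exceed it, up to the same factor.

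For example, place four players on a path, with
$$\kappa_{12}=\kappa_{23}=\kappa_{34}=D,\qquad \kappa_{11}=\kappa_{33}=\kappa_{44}=D^2,\qquad\kappa_{22}=1,\qquad D\ge1.$$
Estimate (4) charges everyone at least $D^2$. The correct orders are $N_1=N_2=D$ and $N_3=N_4=D^{3/2}$. Players 1 and 4 have the same curvature and the same coupling strength, but only player 1 can be fully accelerated.

If all $L_{ij}$ equal a common $L\ge\max_j\mu_j$, then $N_i=L/\sqrt{\mu_i\min_{j\ne i}\mu_j}$.

Theorem 1 applies in particular to multiblock saddle problems. For two blocks with $\kappa_{11}=\kappa_{22}$, the numbers (6) have the order (5). Theorem 2 concerns the full class of games, and individual counts can be smaller for saddle problems, as item 1) shows. It follows that the estimate of [1] for $\nabla_xF$ cannot be extended to general-sum games.

## 4. Auxiliary statements and the derivation of the main results

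Replacing $z_i$ by $\sqrt{\mu_i}z_i$, we may assume $\mu_i=1$, $L_i=\kappa_i$ and $L_{ij}=\kappa_{ij}$. For Theorem 1 it suffices to halve $R$ and repeat. Intersect each $Q_i$ with the ball of radius $R$ about $z_i^0$, which does not change $z^*$. After a common rescaling that preserves all constants, $\operatorname{diam}Q\le1$, and the required distance to $z^*$ is $1/(4\sqrt p)$.

*Solving an operator $\mathcal F$ to accuracy $\eta$* will mean finding a point of $Q$ within distance $\eta$ of the zero of $\mathcal F+\mathrm N_Q$. A *slice* of an operator is obtained by fixing some blocks of its argument and deleting the same blocks of its value. Slices of monotone operators are monotone. An operator acting on only some blocks is extended by zero.

The method has two integer parameters, $k\ge1$ and $t\ge100k$. Put
$$\Theta=d^2t^4,\qquad b=\frac d\Theta,\qquad\beta=(4k+1)b,\qquad\Lambda=K^4,\qquad\zeta=2^{1-k}\Lambda.$$

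The first lemma concerns the influence of a block $x$ on a block $y$ of small curvature. It shows that this influence hardly depends on $y$ or on the environment. The operators $A$ and $B$ will be two slices of the same game.

**Lemma 1.** *Let $A=(A_x,A_y)$ and $B=(B_x,B_y)$ be monotone and $\Lambda$-Lipschitz on the whole space of pairs $(x,y)$. Suppose that $m_A$ and $m_B$ are at most $b\|y-y'\|^2$ on all pairs of points $(x,y),(x,y')$. Let $z^0=(x^0,y^0)$ and $z^1=(x^1,y^1)$, where $\|x^1-x^0\|\le1$. Put $\Delta_A(y)=A_y(x^1,y)-A_y(x^0,y)$, and define $\Delta_B$ likewise.*

*(a) We have $\|\Delta_A(y^1)-\Delta_A(y^0)\|\le4kb\|y^1-y^0\|+\zeta$.*

*(b) If $\|A_x-B_x\|\le\sigma$ everywhere, then*
$$\|\Delta_B(y^1)-\Delta_A(y^1)\|\le12\sqrt{bE}+8kb\|y^1-y^0\|+\zeta,$$
*where $E=m_A(z^0,z^1)+2b\|y^1-y^0\|^2+\sigma\|x^1-x^0\|$.*

A *link* of player $i$ is a monotone $\Lambda$-Lipschitz operator $H=(H_x,H_y)$ in the variables $x=z_i$ and $y=(z_j)_{j\in Y}$, where $Y\subset V(i)\setminus\{i\}$. We require that $H_x(\cdot,y)$ be a gradient for every $y$, and that for feasible arguments
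$$\|H_y(x,y)-H_y(x,y')\|\le\beta\|y-y'\|+\zeta.\tag{7}$$
The gradient of a convex composite is a link with $Y=\emptyset$. The next inequality replaces the inexact oracle for the value function used in [1].

**Lemma 2.** *Let $H$ be a link vanishing at a feasible point $(x^*,y^*)$. Define $f$ by $\nabla f=H_x(\cdot,y^*)$ and $f(x^*)=0$. Put $J=8kt+2$. For all feasible $x,x',y$,*
$$\begin{aligned}&\langle H_x(x,y),x-x'\rangle+\langle H_y(x,y^*)-H_y(x',y^*),y-y^*\rangle\\&\quad\ge\Big(1-\frac1{4t}\Big)f(x)-\Big(1+\frac1{4t}\Big)f(x')-J\big(\beta\|y-y^*\|^2+\zeta\|y-y^*\|\big)-4^{-k}\Lambda.\end{aligned}$$

### The recursive problems

Call player $i$ *stiff* if $\kappa_{ii}>s_i$, and for such a player put
$$Y(i)=\{j\ne i:\kappa_{ij}>s_i\}.$$
By (6), every $j\in Y(i)$ has $\kappa_{jj}\le s_i$. Moreover, $j$ is not stiff, since $s_j\ge\min\{\kappa_{ij},\kappa_{ii}\}>s_i\ge\kappa_{jj}$. Note also that $s_i\le N_i\le K$ for every player.

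A *problem of scale* $\omega\in\{1,t,t^2,\dots\}$ is an operator
$$\mathcal F(z)=z+q+M(z)+\sum_{i\in\mathcal X}H^i(z)+\sum_{i\in\mathcal S}\nabla g_i(z_i),\tag{8}$$
with a known vector $q$ and the following properties.

- **(P1)** $M$ is $1/\omega$ times a slice of $G$ on a set $\mathcal C$ of players, called the *core*. Every stiff $i\in\mathcal C$ satisfies $\omega<t\Theta s_i$.
- **(P2)** $\mathcal X$ is a set of stiff players disjoint from $\mathcal C$, and $H^i$ is a link of $i$ with $Y=Y(i)\cap\mathcal C$. The Lipschitz constant of $H^i_x$ in $x$ is at most $t\Theta s_i\kappa_{ii}/\omega^2$. For $j\in Y$, the constants of $H^i_x$ in $z_j$ and of the $j$-th block of $H^i_y$ in $x$ are at most $\kappa_{ij}/\omega$.
- **(P3)** Each $g_i$ is convex with a $\kappa_i/\omega^2$-Lipschitz gradient.
- **(P4)** Each term is $3K^2$-Lipschitz. Evaluating all terms once takes at most $2d$ calls to each $G_j$ with $j\in\mathcal C\cup\mathcal X$, one call to each $\nabla r_i$ with $i\in\mathcal S$, and no other calls.

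Thus $\mathcal F$ is 1-strongly monotone, and the Lipschitz constants of its terms sum to at most $\Lambda$. Problem (3) has scale 1, with $M=G$, $\mathcal X=\emptyset$ and $g_i=r_i-\frac12\|\cdot\|^2$.

For a centre $c\in Q$, the *model* $\mathcal F_c$ is obtained by the following operations, in order. Constant vectors are moved into $q$.

**(a) Drop composites.** If $i\in\mathcal S$ and $\omega\ge t\sqrt{\kappa_i}$, replace $\nabla g_i(z_i)$ by $\nabla g_i(c_i)$ and remove $i$ from $\mathcal S$.

**(b) Retire players.** Remove from $\mathcal C\cup\mathcal X$ every $j$ with $\omega\ge t\Theta N_j$. In $M$ and in all $H^i$, set $z_j=c_j$ and replace the $j$-th block by its value at $c$. If $j$ was in $\mathcal X$, replace all of $H^j$ by $H^j(c)$.

**(c) Detach players.** For each stiff $i\in\mathcal C$ with $\omega\ge\Theta s_i$, let $A^i$ be the slice of $M$ in $x=z_i$ and $y=(z_j)_{j\in Y(i)\cap\mathcal C}$, with the other blocks fixed at $c$. Add the term
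$$H^i(x,y)=\big(A^i_x(x,y),\ \ A^i_y(x,y)-A^i_y(c_x,y)+b(y-c_y)\big).\tag{9}$$
Then move all these players from $\mathcal C$ to $\mathcal X$, and replace $M$ by its slice with their blocks fixed at $c$.

The method consists of two procedures that call each other.

> **Algorithm 1 (simplification).** Input: a problem $\mathcal F$.
>
> 1. Choose any $c^0\in Q$.
> 2. For $n=1,\dots,k$, form $\mathcal F_{c^{n-1}}$. If it has the form $z+q$, let $c^n$ be the projection of $-q$ onto $Q$. Otherwise obtain $c^n$ by applying Algorithm 2 to it.
> 3. Return $c^k$.

In Algorithm 2 the sum runs over all links of the model, including the composites. For each link, $x,y$ are its blocks of $u$, $y^{n-1}$ is taken from $u^{n-1}$, $\bar x^{n-1}$ is taken from $\bar u^{n-1}$, and $\bar x=\bar x^{n-1}+(x-\bar x^{n-1})/t$.

> **Algorithm 2 (acceleration of the links).** Input: a model of the form (8).
>
> 1. Choose any $u^0=\bar u^0\in Q$.
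> 2. For $n=1,\dots,4tk$, obtain $u^n$ by applying Algorithm 1 to the operator $\mathcal F^n$ given by
> $$t\mathcal F^n(u)=tu-(t-1)u^{n-1}+q+M(u)+\sum_H\Big(H_x(\bar x,y),\ tH_y(\bar x,y)-(t-1)H_y(\bar x^{n-1},y^{n-1})\Big),\tag{10}$$
> and put $\bar u^n=\bar u^{n-1}+(u^n-\bar u^{n-1})/t$.
> 3. Return $u^{4tk}$.

In the next two lemmas, $P=(Kt)^{C_1}$ for a sufficiently large absolute constant $C_1$.

**Lemma 3.** *Every model of a problem of scale $\omega$ is a problem of scale $\omega$. If the models in Algorithm 1 are solved to accuracy $\eta$, its output has accuracy $P(\eta+2^{-k})$.*

**Lemma 4.** *For a model of scale $\omega$, every $\mathcal F^n$ is a problem of scale $t\omega$. If these problems are solved to accuracy $\eta$, the output of Algorithm 2 has accuracy $P(\eta+2^{-k})$.*

### Proof of Theorem 1

Apply Algorithm 1 to (3). At the first scale $\omega\ge t\Theta K$, every model has the form $z+q$ and is solved exactly. Hence only scales $t^\ell$ with
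$$\ell\le\bar\ell:=6+\frac{3\ln K}{\ln t}$$
occur. By Lemmas 3 and 4, the final error is at most $(2P)^{2\bar\ell+1}2^{-k}$. Choose
$$t=\Big\lceil C_3\exp\sqrt{\ln K\,\ln\ln K}\Big\rceil,\qquad k=\big\lceil C_2(\ln^2K+\ln t)\big\rceil.$$
Since $\bar\ell\ln(2P)=O(\ln^2K+\ln t)$, a large absolute $C_2$ makes the error at most $1/(4\sqrt p)$. A large absolute $C_3$ then ensures $t\ge100k$.

There are at most $(4tk^2)^\ell$ calls to Algorithm 1 at scale $t^\ell$. Apart from work at later scales, each evaluates the terms at most $5tk^2$ times, to form the models and the constants in (10). Player $i$ belongs to $\mathcal C\cup\mathcal X$ only at scales below $t^2\Theta N_i=d^2t^6N_i$. By (P4), the number of calls to $G_i$ is therefore at most
$$20\,d^3t^7k^2(4k^2)^{\bar\ell}N_i.$$
Likewise $i\in\mathcal S$ only at scales below $t^2\sqrt{\kappa_i}$, so $\nabla r_i$ is called at most $10\,t^3k^2(4k^2)^{\bar\ell}\sqrt{\kappa_i}$ times.

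Both $\ln t$ and $\bar\ell\ln(4k^2)$ are $O(\sqrt{\ln K\ln\ln K})$. Repeating the halving $\lceil\log_2(1/\varepsilon)\rceil$ times proves the theorem. ∎

### Proof of Theorem 2

We keep $\mu_j=1$ and take $z^0=0$. A *chain* is a continuous affine 1-strongly monotone operator $\mathcal F$ on $\ell_2$, with its coordinates distributed among the players, such that:

- the linear part of $\mathcal F-\mathrm{Id}$ has symmetric diagonal blocks, and its $(j,l)$ block has norm at most $\kappa_{jl}$;
- if $w$ is supported on the first $l\ge0$ coordinates, then $\mathcal F(w)$ is supported on the first $l+1$.

**Lemma 5.** *Let the coordinates of a chain form consecutive periods of equal length. Suppose each period starts with a coordinate of player $i$ and contains $\tau$ coordinates of that player. Suppose the solution of $\mathcal F(w)=0$ is nonzero and is multiplied by $e^{-\gamma}$, $\gamma>0$, from each period to the next. Then a method as in Theorem 2 makes at least $\tau(\gamma^{-1}\ln(1/\varepsilon)-1)$ calls to $G_i$ on some game with quadratic costs.*

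We use three chains. The first two are standard, and in them $w_0=1$ is a constant.

*First chain.* Give all coordinates to player $i$ and put
$$\mathcal F_l(w)=w_l+\tfrac14\kappa_{ii}(2w_l-w_{l-1}-w_{l+1}).$$
The solution is $w_l=e^{-\gamma l}$ with $\cosh\gamma=1+2/\kappa_{ii}$. Thus $\tau=1$ and $\gamma\le2/\sqrt{\kappa_{ii}}$.

*Second chain.* Give the odd coordinates to $i$ and the even ones to $j$, and put
$$\mathcal F_l(w)=w_l+\tfrac12\kappa_{ij}(w_{l+1}-w_{l-1}).$$
The solution is $w_l=e^{-\gamma l/2}$ with $\kappa_{ij}\sinh(\gamma/2)=1$. Thus $\tau=1$ and $\gamma\le2/\kappa_{ij}$.

*Third chain.* Suppose $s_i=\min\{\kappa_{ij},\kappa_{jj}\}\ge200$ and $\kappa_{ii}\ge3s_i$. Put $\lambda=s_i/4$ and $n=\lfloor\sqrt{\kappa_{ii}/(3s_i)}\rfloor$. Period $h\ge1$ has the coordinates
$$v_{h,0},\ \frac{v_{h,1}}{\sqrt n},\ \dots,\ \frac{v_{h,n-1}}{\sqrt n},\ v_{h,n},\ y_h.$$
The last belongs to $j$ and the others to $i$. Set $y_0=1$ and
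$$E_h=\lambda n\sum_{l=1}^n(v_{h,l}-v_{h,l-1})^2+\lambda(y_h-v_{h,n})^2.$$
Let $\mathcal F$ consist of the own gradients of the following costs of $i$ and $j$, respectively:
$$\sum_h\Big(E_h+\lambda(y_h-y_{h-1})v_{h,0}+\tfrac52v_{h,0}^2\Big),\qquad\sum_h\Big(E_h+\tfrac52y_h^2\Big).$$
Each coordinate of $\mathcal F$ depends on no earlier coordinate except its immediate predecessor, so the support condition holds.

To check strong monotonicity, consider the linear part, which amounts to setting $y_0=0$. Its quadratic form is
$$\sum_h\big(2E_h+\lambda(y_h-y_{h-1})v_{h,0}+5v_{h,0}^2+5y_h^2\big).$$
By Cauchy–Schwarz, $E_h\ge\frac\lambda2(y_h-v_{h,0})^2$. Also
$$2(y_h-y_{h-1})v_{h,0}=(v_{h,0}-y_{h-1})^2-(v_{h,0}-y_h)^2+y_h^2-y_{h-1}^2.$$
The last two terms telescope, so the form is at least $\sum_h(E_h+5v_{h,0}^2+5y_h^2)$. Since $v_{h,l}^2\le2v_{h,0}^2+2E_h/\lambda$, the squared norm of period $h$ is at most $5v_{h,0}^2+4E_h/\lambda+y_h^2$. Hence $\mathcal F$ is 1-strongly monotone.

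Its $(i,i)$ block has norm at most $10\lambda n^2+5\le12\lambda n^2\le\kappa_{ii}$, and the other three blocks have norm at most $4\lambda=s_i$. Subtracting the identity does not increase these norms.

At the solution, $v_{h,1},\dots,v_{h,n}$ minimize $E_h$, and the minimum is $\frac\lambda2(y_h-v_{h,0})^2$. The remaining equations become
$$(\lambda+5)v_{h,0}=\lambda y_{h-1},\qquad(\lambda+5)y_h=\lambda v_{h,0}.$$
Thus $\gamma=2\ln(1+5/\lambda)\le40/s_i$ and $\tau=n+1\ge\sqrt{\kappa_{ii}/(3s_i)}$. Lemma 5 gives $\Omega(\sqrt{\kappa_{ii}s_i}\ln(1/\varepsilon))$ calls.

It remains to select the chain. If $N_i=\kappa_{ij}$, use the second. Otherwise $N_i=\sqrt{\kappa_{ii}s_i}$. If $s_i<200$, use the first. If $s_i\ge200$ and $\kappa_{ii}<3s_i$, then $N_i\le\sqrt3\max_{j\ne i}\kappa_{ij}$, and the second applies. In the remaining case use the third. For large $C_0$, the term $-1$ in Lemma 5 is absorbed in $c_0$.

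For $\nabla r_i$, take the first chain with $\kappa_i-1$ in place of $\kappa_{ii}$. Assign the whole operator to $\nabla r_i$ and put $G=0$. The proof of Lemma 5 is unchanged. ∎

## 5. Conclusion

Theorems 1 and 2 determine all $2p$ oracle complexities of a smooth strongly monotone game, for every matrix of constants, up to the factor $d^3K^{o(1)}$. In this class, joint optimality of the kind asked about in [1] is possible, and each count is given by a local formula.

Some questions remain. The recursion is not intended as a practical method, and we do not know whether $\Psi$ can be removed or what the correct dependence on $d$ is. The lower bound is proved only for deterministic methods. Lemma 1 uses assumption (2) outside $Q$, although the method queries only feasible points. Finally, for multiblock saddle problems, where some counts can fall below (6), the full set of attainable budgets is not determined here.

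## 6. Appendix

### 6.1. Proof of Lemma 1

Let a map $U$ satisfy $\|U\|\le\Lambda$ and $|m_U(y,y')|\le b'\|y-y'\|^2$ everywhere. Expanding the definition gives
$$\begin{aligned}\langle U(y+h)+U(y-h)-2U(y),e\rangle={}&\tfrac12m_U(y+h,y-h)+2m_U(y+e,y)\\&-m_U(y+h,y+e)-m_U(y-h,y+e).\end{aligned}$$
The right side is at most $4b'(\|h\|^2+\|e\|^2)$. Maximizing over $\|e\|=\|h\|$ bounds the norm of the second difference by $8b'\|h\|$. Consequently,
$$\|U(y+h)-U(y)\|\le\tfrac12\|U(y+2h)-U(y)\|+4b'\|h\|.$$
Iterating $k$ times yields
$$\|U(y+h)-U(y)\|\le4kb'\|h\|+\zeta.\tag{11}$$
Taking $U=\Delta_A$ and $b'=b$ proves (a).

For (b), put $\Gamma=B_y-A_y$ and $\bar x=(x^0+x^1)/2$. Fix $\nu\in\{0,1\}$ and a vector $e$. Let $z'=(\bar x,y^\nu+e)$ and $z''=z^0+z^1-z'$.

For any operator $A$, the sum of $m_A$ over the four sides of a parallelogram equals its sum over the two diagonals. This follows by comparing the coefficients of $A$ at each vertex. Apply the identity to $z^0,z',z^1,z''$. All terms are nonnegative, and $z',z''$ have the same $x$-block, so
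$$m_A(z^\nu,z')\le m_A(z^0,z^1)+2b\|y^1-y^0\|^2+8b\|e\|^2.$$
Monotonicity of $B$ gives
$$0\le m_A(z^\nu,z')+\sigma\|x^1-x^0\|+\langle\Gamma(\bar x,y^\nu+e)-\Gamma(z^\nu),e\rangle.$$
Also $\langle\Gamma(\bar x,y^\nu+e)-\Gamma(\bar x,y^\nu),e\rangle\le b\|e\|^2$. Combining the three inequalities,
$$\langle\Gamma(z^\nu)-\Gamma(\bar x,y^\nu),e\rangle\le E+9b\|e\|^2.$$
Since $e$ is arbitrary, $\|\Gamma(z^\nu)-\Gamma(\bar x,y^\nu)\|\le6\sqrt{bE}$.

Finally put $U(y)=\Gamma(\bar x,y)-\Gamma(x^0,y)$. Then
$$\Delta_B(y^1)-\Delta_A(y^1)=[\Gamma(z^1)-\Gamma(\bar x,y^1)]+[\Gamma(\bar x,y^0)-\Gamma(z^0)]+[U(y^1)-U(y^0)].$$
Estimate (11) applies to $U$ with $b'=2b$, and (b) follows. ∎

### 6.2. Proof of Lemma 2

Put $\delta=1/(4t)$, $x_\lambda=x'+\lambda(x-x')$ and $\varphi(\lambda)=f(x_\lambda)$. The function $f$ is convex and minimized at $x^*$. Hence $\varphi\ge0$, and $0\le\varphi''\le\Lambda$ almost everywhere.

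Partition $[0,1]$ by the points $\frac12(1+\delta)^{-l}$, $0\le l\le4tk$, and their reflections about $1/2$. This gives $0=\lambda_0<\dots<\lambda_J=1$. The two end intervals have length at most $2^{-k}$. Every other interval has length at most $\delta\min\{\lambda,1-\lambda\}$ for each $\lambda$ in it.

Write the monotonicity inequality for the points $(x_{\lambda_l},y)$ and $(x_{\lambda_{l-1}},y^*)$. In it, use (7) and the inequality $\langle H_x(x_{\lambda_l},y),x-x'\rangle\le\langle H_x(x,y),x-x'\rangle$. We obtain
$$\begin{aligned}&(\lambda_l-\lambda_{l-1})\langle H_x(x,y),x-x'\rangle+\langle H_y(x_{\lambda_l},y^*)-H_y(x_{\lambda_{l-1}},y^*),y-y^*\rangle\\&\qquad\ge(\lambda_l-\lambda_{l-1})\varphi'(\lambda_{l-1})-\beta\|y-y^*\|^2-\zeta\|y-y^*\|.\end{aligned}$$
Sum over $l$. The left side becomes the left side of the lemma. The Riemann sum on the right falls short of $\varphi(1)-\varphi(0)$ by
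$$\sum_l\int_{\lambda_{l-1}}^{\lambda_l}(\lambda_l-\lambda)\varphi''(\lambda)\,d\lambda\le4^{-k}\Lambda+\delta\int_0^1\min\{\lambda,1-\lambda\}\varphi''(\lambda)\,d\lambda.$$
The last integral equals $\varphi(0)+\varphi(1)-2\varphi(1/2)\le f(x')+f(x)$. ∎

### 6.3. Proof of Lemma 3

**Structure of the model.** Operations (a) and (b) replace terms by slices and constants, so they preserve (P1)–(P4).

Consider a player $i$ detached in (c), with $Y=Y(i)\cap\mathcal C$. If $G$ is smooth, the symmetric part of its Jacobian is positive semidefinite, with diagonal blocks of norm at most $\kappa_{jj}$. The triangle inequality for the corresponding seminorm gives
$$m_G(z,z')\le\Big(\sum_j\sqrt{\kappa_{jj}}\,\|z_j-z_j'\|\Big)^2.$$
Mollification preserves (2), so this also holds for Lipschitz $G$. For $j\in Y$ we have $\kappa_{jj}/\omega\le1/\Theta$. Therefore every slice of $M$ in $(z_i,z_Y)$ satisfies the hypotheses of Lemma 1.

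Now (9) gives $m_{H^i}\ge m_{A^i}\ge0$, and Lemma 1(a) gives (7). Thus $H^i$ is a link. Its constants satisfy (P2) because $\omega<t\Theta s_i$. It is $3K^2$-Lipschitz, since $G$ is $K^2$-Lipschitz. It uses one call to $G_i$ and two calls to each $G_j$, $j\in Y$. Each $j$ occurs in at most $d-1$ such sets, so (P4) holds.

We also have $\mathcal F_c(c)=\mathcal F(c)$ and
$$m_{\mathcal F_c}(z,c)\ge\|z-c\|^2+\sum_iE_i,\qquad E_i:=m_{A^i}(z,c),\tag{12}$$
where the sum is over the newly detached players.

**Error of the model.** Fix $z\in Q$ and put $\rho_i^2=\sum_{j\in V(i)}\|z_j-c_j\|^2$. Each player lies in at most $d$ neighbourhoods. Hence, for any vectors $e^i$ supported on $V(i)$,
$$\sum_i\rho_i^2\le d\|z-c\|^2,\qquad\Big\|\sum_ie^i\Big\|^2\le d\sum_i\|e^i\|^2.\tag{13}$$

Operation (a) changes the operator by at most $t^{-2}\|z-c\|$.

For a player $j$ retired in (b), all cross constants $\kappa_{ij}/\omega$ are at most $1/(t\Theta)\le b/d$. The same bound holds for its diagonal constant. Indeed, if $j\in\mathcal C$, then (P1) shows that $j$ is not stiff, so $\kappa_{jj}\le s_j\le N_j$. If $j\in\mathcal X$, use (P2) and $s_j\kappa_{jj}\le N_j^2$.

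Consequently (b) changes $M$ by at most $b\|z-c\|$. Apply (7) separately to the retired and the remaining blocks of $H^i_y$. This shows that each $H^i$ changes by at most $(2\beta+2b)\rho_i+2\zeta$. By (13), operations (a) and (b) together contribute at most
$$\big(t^{-2}+(8k+5)t^{-4}\big)\|z-c\|+2p\zeta.\tag{14}$$

For (c), start from $z$ with all newly detached blocks replaced by those of $c$. Restore these blocks one at a time. On the new core, the resulting increments of $M$ telescope to the difference between the old and new core operators.

When block $i$ is restored, let $B^i$ be the slice of $M$ in $(z_i,z_Y)$ with the other blocks at their current values. The error of (c) is $\sum_ie^i$, where $e^i$ has the following components.

- On block $i$ it is $M_i(z)-A^i_x(x,y)$. For $j\notin Y(i)\cup\{i\}$ we have $\kappa_{ij}/\omega\le1/\Theta$, so its norm is at most $b\rho_i$.
- On the blocks of the new core outside $Y$, it is the increment caused by restoring $z_i$. Its norm is at most $b\rho_i$ for the same reason.
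- On $Y$ it is
$$[B^i_y(x,y)-B^i_y(c_x,y)]-[A^i_y(x,y)-A^i_y(c_x,y)]-b(y-c_y).$$
Lemma 1(b) applies here with $\sigma=b\rho_i$ and $E\le E_i+3b\rho_i^2$.

Thus $e^i$ is supported on $V(i)$, and
$$\|e^i\|\le12\sqrt{bE_i}+(8k+24)b\rho_i+\zeta.$$
Use (12)–(14), $db=t^{-4}$ and $t\ge100k$. Since $13t^{-2}+(16k+29)t^{-4}\le1/4$, we obtain
$$\|\mathcal F(z)-\mathcal F_c(z)\|\le\tfrac14\sqrt{m_{\mathcal F_c}(z,c)}+3p\zeta.\tag{15}$$

**Convergence.** Let $\hat c^n$ be the exact solution for $\mathcal F_{c^{n-1}}$, so that $\|c^n-\hat c^n\|\le\eta$. The residual
$$\xi^n=\mathcal F(\hat c^n)-\mathcal F_{c^{n-1}}(\hat c^n)$$
belongs to $(\mathcal F+\mathrm N_Q)(\hat c^n)$, and $\|\xi^1\|\le2\Lambda$.

The set $(\mathcal F_{c^n}+\mathrm N_Q)(\hat c^n)$ contains a vector of norm at most $a:=\|\xi^n\|+2\Lambda\eta$. Strong monotonicity gives
$$\|\hat c^{n+1}-\hat c^n\|\le a,\qquad m_{\mathcal F_{c^n}}(\hat c^{n+1},\hat c^n)\le a^2.$$
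By Lipschitz continuity, $m_{\mathcal F_{c^n}}(\hat c^{n+1},c^n)\le(a+\Lambda\eta)^2$. Hence (15) yields
$$\|\xi^{n+1}\|\le\tfrac14\big(\|\xi^n\|+3\Lambda\eta\big)+3p\zeta.$$
It follows that $\|\xi^k\|\le8\Lambda4^{-k}+\Lambda\eta+4p\zeta$. By strong monotonicity of $\mathcal F$, the point $c^k$ has accuracy $\|\xi^k\|+\eta$. ∎

### 6.4. Proof of Lemma 4

**Structure.** In $\mathcal F^n$ the core operator is $M/t$. Every stiff player left in the core of a model has $\omega<\Theta s_i$, so (P1) holds at scale $t\omega$.

Up to a constant vector, each link becomes
$$\widetilde H(x,y)=\big(t^{-1}H_x(\bar x,y),\ H_y(\bar x,y)\big).$$
The quantity $m_{\widetilde H}$ equals $m_H$ at the transformed points, so $\widetilde H$ is monotone. Its first block is a gradient in $x$, and (7) persists because $\bar x$ is feasible whenever $x$ is. The diagonal constant in $x$ is divided by $t^2$ and both cross constants by $t$. The overall Lipschitz constant and the cost of evaluation do not increase. This proves (P2)–(P4).

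**Inexact solves.** Replace each computed $u^n$ by the exact solution of its subproblem, and form the averages $\bar u^n$ from these exact points. All points move by at most $\eta$. By Lipschitz continuity, the new sequence satisfies the inclusion defined by (10), with its own past inserted, up to an additive vector of norm at most $4t\Lambda\eta$. From now on $u^n,\bar u^n$ denote this sequence.

**Convergence.** Let $u^*$ solve the model, and put $D_n=\|u^n-u^*\|$. Subtract from each link its value at $u^*$ and add that value to $q$. This leaves (10) unchanged. Let $f_H\ge0$ be the function from Lemma 2, and put
$$\phi_H=H_y(\cdot,y^*),\qquad\Phi_n=\sum_Hf_H(\bar x^n).$$
We have $x^n-x^*=(\bar x^n-x^*)+(t-1)(\bar x^n-\bar x^{n-1})$. Apply Lemma 2 at $(\bar x^n,y^n)$ with $x'=x^*$ and with $x'=\bar x^{n-1}$. Adding the results with weights $1$ and $t-1$ gives
$$\begin{aligned}&\langle H_x(\bar x^n,y^n),x^n-x^*\rangle+\langle t\phi_H(\bar x^n)-(t-1)\phi_H(\bar x^{n-1}),y^n-y^*\rangle\\&\quad\ge(t-\tfrac14)f_H(\bar x^n)-(t-\tfrac34)f_H(\bar x^{n-1})-tJ\big(\beta\|y^n-y^*\|^2+\zeta\|y^n-y^*\|\big)-t4^{-k}\Lambda.\end{aligned}$$
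Replace $\phi_H(\bar x^l)$ by $H_y(\bar x^l,y^l)$ for $l=n-1,n$. By (7), each replacement changes the vector by at most $\beta\|y^l-y^*\|+\zeta$.

Sum over the links, using $\sum_H\|y^l-y^*\|^2\le dD_l^2$. The errors containing $\beta$ total at most
$$dt(J+2)\beta\,(D_n^2+D_{n-1}^2)\le\tfrac18(D_n^2+D_{n-1}^2),$$
because $dt(J+2)\beta\le60k^2/t^2$. All other errors, including that of the inexact solve, total at most
$$\nu D_n+\nu^2\le\tfrac18D_n^2+3\nu^2,\qquad\nu=(Kt)^{O(1)}(\eta+2^{-k}).$$

Subtract the inclusion for $u^*$ from that for $u^n$ and take the inner product with $u^n-u^*$. The contributions of $M$ and $\mathrm N_Q$ are nonnegative. The linear terms contribute at least $\frac{t+1}2D_n^2-\frac{t-1}2D_{n-1}^2$. Therefore $W_n=\Phi_n+\frac12D_n^2$ satisfies
$$(t-\tfrac14)W_n\le(t-\tfrac34)W_{n-1}+3\nu^2.$$
Since $W_0\le\Lambda$, we get $W_{4tk}\le e^{-2k}\Lambda+6\nu^2$. The computed output is within $\sqrt{2W_{4tk}}+\eta$ of $u^*$. ∎

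### 6.5. Proof of Lemma 5

Suppose the method always calls $G_i$ at most $N$ times, where $N<\tau(\gamma^{-1}\ln(1/\varepsilon)-1)$. The part of the solution $w^*$ after the first $\lceil N/\tau\rceil$ periods has norm
$$e^{-\gamma\lceil N/\tau\rceil}\|w^*\|>\varepsilon\|w^*\|.$$
Take the slice of $\mathcal F$ on its first $n_0$ coordinates, with the others set to zero. By strong monotonicity and continuity, its solution tends to $w^*$ as $n_0\to\infty$. Fix $n_0$ so that the strict inequality persists, and rescale the constant term so that the solution has norm $R$. Keep the notation $\mathcal F,w^*$.

Let each player's space have dimension greater than $n_0+T+1$. For orthonormal vectors $o_1,\dots,o_{n_0}$, each lying in the space of the owner of its coordinate, let $O$ be the matrix with these columns. Put
$$G(z)=O(\mathcal F-\mathrm{Id})(O^\top z),\qquad r_j=\tfrac12\|\cdot\|^2.$$
The diagonal blocks are symmetric, so this is a game with quadratic costs. It satisfies (2), and its equilibrium is $Ow^*$.

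We choose the columns during the run, each orthogonal to the earlier columns and to all queries made so far. Suppose $o_1,\dots,o_l$ are fixed and the method requests $G_j(z)$. Then $O^\top z$ is supported on the first $l$ coordinates. By the chain property, the answer involves only the fixed columns and possibly $o_{l+1}$, the latter only if coordinate $l+1$ belongs to $j$. In that case we fix $o_{l+1}$ before answering. The oracles $\nabla r_j$ reveal nothing.

At termination, at most $N$ columns of player $i$ have been fixed. Hence no column after the first $\lceil N/\tau\rceil$ periods has been fixed. Choose the remaining columns orthogonal to the output as well. All answers are consistent with the resulting game, and the output is farther than $\varepsilon R$ from $Ow^*$. This is a contradiction. ∎
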